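# Greedy Learns Markov Decision Processes with Redundant Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov decision process (MDP), the Greedy algorithm fits the empirical model and follows an optimal policy of that model, with no bonus and no randomization. Its regret can be linear. In multi-armed bandits, a large supply of arms is known to rescue it. We prove that this free exploration survives when actions must be combined into plans, and that it then gives the optimal rate in the number of episodes.

Take any episodic MDP with $S$ states, $A$ actions and $H$ steps, and list each action a suitable number of times under different names. Over $T$ episodes, Greedy has regret $\widetilde O(H^3\sqrt{SAT})$, which is optimal in $S$, $A$ and $T$ up to logarithms. If every action has a bounded number of possible successors, the bound becomes $\widetilde O(H^2\sqrt{SAT})$, and we prove a matching lower bound for Greedy. Duplication also makes Greedy minimax optimal, up to logarithms, in combinatorial semi-bandits. In MDPs with continuous or many actions, a grid or a subsample can replace duplication, and for fixed $H$ it attains the Pareto-optimal exponents of adaptation known for bandits.

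The main tool is an inequality valid under arbitrary adaptive sampling: an empirical mean cannot be much too high, on average over its uses, unless it is also too low.

## 1 Introduction

The most direct way to control an unknown system is to estimate it and act as if the estimate were exact. This rule is called certainty equivalence in control and Greedy in the bandit literature. It has long been known to fail, because a policy that looks best may never produce the data that would refute it (Borkar and Varaiya, 1979). A phase of forced sampling only partly repairs the problem.

**Example 1.** One arm always pays $1/2$ and a second is Bernoulli with mean $1/2+\varepsilon$. Pull the second arm $m$ times, then act greedily. If $\varepsilon=1/(2\sqrt m)$ and $m$ is large, its average is below $1/2$ with probability close to $0.16$, and it is never pulled again. This costs order $T/\sqrt m$. If the second arm is worthless instead, the forced pulls cost $m/2$. No choice of $m$ does better than order $T^{2/3}$.

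Algorithms with regret $\sqrt T$ therefore explore on purpose, usually through bonuses or randomization. Bayati et al. (2020) and Jedor, Louëdec and Perchet (2021) found an exception in bandits: with many arms, Greedy has sublinear regret and excellent empirical performance. The arms do not even have to differ.

**Example 2.** In Example 1, list the second arm $m$ times and let Greedy keep one average per name. Each average stays above $1/2$ forever with probability at least $\varepsilon/2$ (Lemma 14). The regret is thus at most $\varepsilon+T\varepsilon e^{-m\varepsilon/2}\le 1+T/m$. With the same $m$ initial pulls, Greedy now resolves gaps of order $1/m$ rather than $1/\sqrt m$.

Is this peculiar to bandits? There, an arm that is left alone keeps its estimate, so each arm can be analyzed through the first time its average crosses a threshold. In an MDP, the estimated value of an action moves whenever anything is learned downstream, and discarded actions keep coming back. Moreover, a maximum over many poorly sampled actions is biased upwards, and planning passes this bias on to earlier steps. One could expect many actions to make Greedy worse.

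**Our results.** We prove two generic bounds on Greedy in episodic MDPs (Section 3). The first applies when every action has many near-copies and is polynomial in $H$. The second only needs many near-optimal actions in each state. Our main conclusions are as follows.

- With duplicated actions, Greedy has regret $\widetilde O(H^3\sqrt{SAT})$ in every finite MDP. For bounded branching, its worst-case regret under the best duplication is $\widetilde\Theta(H^2\sqrt{SAT})$, a factor $\sqrt H$ above the minimax rate (Section 4).
- With continuous or many actions, Greedy on a grid or a subsample adapts to the unknown smoothness or the unknown proportion of good actions (Sections 5 and 6).
- With duplicated arms, Greedy attains the minimax rate of combinatorial semi-bandits up to logarithms (Section 7).

The last two items address the two directions left open by Jedor et al. (2021), adaptivity and combinatorial bandits.

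**Detailed comparison with prior work on Greedy.** For a $K$-armed bandit with $N_\varepsilon$ near-optimal arms, Jedor et al. (2021) bound the regret by a quantity of order $Te^{-N_\varepsilon\varepsilon^2/2}+T\varepsilon+K/\varepsilon$. Our Theorem 3 gives $\widetilde O(T/N_\varepsilon+T\varepsilon+SK)$ in MDPs of any fixed depth. They allow subgaussian noise, whereas we take rewards in $[0,1]$.

We borrow from them and from Bayati et al. (2020) the event that some good arm is never badly underestimated. Bayati et al. also show, for a class of reward laws, that a single arm has this property with probability linear in the margin. Zhou, Li and Wang (2026) use boundary crossing to study regularized Greedy in Bernoulli bandits. Other positive results rest on diverse contexts (Bastani et al., 2021; Kannan et al., 2018) or on identifiable reward structures (Slivkins et al., 2025). We know of no earlier $\sqrt T$ bound for Greedy in general MDPs or combinatorial semi-bandits.

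**Related work on reinforcement learning.** The minimax regret is $\widetilde\Theta(\sqrt{H^3SAT})$ for $T\ge SAH$ (Azar et al., 2017; Domingues et al., 2021; Zhang et al., 2024). We do not improve this rate. Our contribution is to show how close one gets with no exploration mechanism beyond trying each listed action once.

R-max (Brafman and Tennenholtz, 2002) plans greedily after a fixed number of optimistic visits, which is the scheme of Example 1. Ensemble methods avoid bonuses by splitting the data into batches and combining the batch means into an optimistic estimator (Cassel et al., 2024; Cassel and Rosenberg, 2026). They are the closest in spirit to duplication. Greedy, however, does not know which actions are copies, and it does not balance the data between them.

Our analysis uses the error recursion and total-variance argument familiar from Azar et al. (2017). It also uses the idea of Zhang et al. (2024) of a union bound over trajectories of visit counts. Their algorithm updates its model only when a count doubles. Greedy updates after every sample, so we replace their union bound by a chaining argument.

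## 2 Preliminaries

An episodic MDP has $S$ states, $K$ actions and $H$ steps. We call a triple $j=(h,s,a)$ of step, state and action an *arm*, so there are $M=SKH$ arms. Pulling $j$ returns a reward in $[0,1]$ and a next state. This pair is drawn from an unknown law that depends only on $j$. Let $r_j$ be the mean reward and $P_j$ the law of the next state. For a function $f$ of step and state, $P_jf$ and $\mathrm{Var}_j(f)$ denote the mean and variance of $f(h+1,\cdot)$ under $P_j$.

The optimal values and the gaps are given by $V^\star(H+1,\cdot)=0$ and
$$Q^\star(j)=r_j+P_jV^\star,\qquad V^\star(h,s)=\max_aQ^\star(h,s,a),\qquad \Delta_j=V^\star(h,s)-Q^\star(j).$$
An arm is *$\varepsilon$-optimal* if $\Delta_j\le\varepsilon$.

The agent plays $T$ episodes, whose initial states form an arbitrary fixed sequence. Let $s_{t,h}$ be the state and $j_{t,h}$ the arm at step $h$ of episode $t$. The regret is
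$$R_T=\sum_{t=1}^TV^\star(1,s_{t,1})-\mathbb E[\text{total reward}]=\mathbb E\sum_{t=1}^T\sum_{h=1}^H\Delta_{j_{t,h}}.$$

**The Greedy algorithm.** Let $N_j(t)$ be the number of pulls of $j$ before episode $t$. Let $\widehat r_j$ and $\widehat P_j$ be the empirical reward and transition law of these pulls. In episode $t$, Greedy does the following.

1. Set $\widehat V_t(H+1,\cdot)=0$. For $h=H,\dots,1$ and each arm $j$ of step $h$, compute
$$\widehat Q_t(j)=\begin{cases}\widehat r_j+\widehat P_j\widehat V_t&\text{if }N_j(t)\ge1,\\ H-h+1&\text{if }N_j(t)=0,\end{cases}\qquad \widehat V_t(h,s)=\max_a\widehat Q_t(h,s,a).$$
2. At each step, play an action that maximizes $\widehat Q_t$, breaking ties arbitrarily.

The value given to untried arms is the counterpart of pulling each arm once in a bandit. After one pull, an arm is judged on its data alone.

Throughout, $C$ is an absolute constant that may change from line to line, and $x^\pm=\max\{\pm x,0\}$. We write
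$$L=\log(4MT),\qquad \Gamma=\max_j|\operatorname{supp}P_j|\le S,\qquad \kappa=\min\{\Gamma,H^2\}.$$
The notation $\widetilde O$ hides powers of $L$, which we have not tried to optimize.

## 3 Generic bounds on Greedy

Our first bound concerns MDPs in which every action has near-copies. The proofs of this section are in Appendix A.

**Assumption 1 ($(m,\delta)$-redundancy).** For each $(h,s)$, the arms $(h,s,\cdot)$ can be partitioned into groups of size at least $m$. Any two arms $i,j$ of the same group satisfy $|r_i-r_j|\le\delta$ and $\mathrm{TV}(P_i,P_j)\le\delta$.

**Theorem 2.** *Under Assumption 1, the regret of Greedy satisfies*
$$R_T\le CL^{11}H^2\Big(\kappa SK+\frac Tm+T\delta\Big).$$

Greedy knows neither the partition nor $(m,\delta)$, so the bound holds for the best admissible choice. The next result makes no assumption at all.

**Theorem 3.** *Let $N_\varepsilon$ be the minimum over $(h,s)$ of the number of $\varepsilon$-optimal arms $(h,s,\cdot)$. For every $\varepsilon\ge0$, the regret of Greedy satisfies both*
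$$R_T\le C^HL^{3H+5}\Big(SK+\frac T{N_\varepsilon}+T\varepsilon\Big)\tag{1}$$
*and*
$$R_T\le CL^5\Big(H^4SK+H^2\sqrt{SKT}+\frac{H^2T}{N_\varepsilon}+HT\varepsilon\Big).\tag{2}$$

**Remark 4.** Bound (1) remains true if the $K$ actions are selected from a larger action set and the gaps and regret are measured in the larger MDP. Indeed, suppose each $(h,s)$ retains at least $N\ge1$ actions that are $\varepsilon$-optimal there. By backward induction, the restriction lowers $V^\star(h,\cdot)$ by at most $(H-h+1)\varepsilon$. The retained actions are therefore $H\varepsilon$-optimal in the restricted MDP. Apply (1) to it, add $HT\varepsilon$, and absorb the factors $H$ into $C^H$.

The important feature of Theorem 2 and of (1) is the absence of the term $\sqrt{SKT}$. That term is what concentration inequalities give for the cost of estimating every arm. Balanced against $T/m$, it would lead to $T^{2/3}$. We remove it in three steps.

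1. A pulled arm cannot be much underestimated. Under Assumption 1, its estimate is at least the pooled estimate of its group, which is accurate.
2. Under any sampling rule, the expected cumulative error of an empirical mean is at most $O(L)$ plus $O(L^3)$ times its expected cumulative underestimation (Lemma 12). The upward bias of the maximum therefore costs little.
3. The empirical transitions act on a value function that depends on the same data. We control this dependence without paying a factor $S$ per arm (Lemma 13).

## 4 Finite MDPs

Let an arbitrary MDP with $A$ actions be given. By *Greedy with $m$ copies* we mean Greedy run on the $K=mA$ actions obtained by listing each action $m$ times. This is a strategy for the original MDP, with the same regret.

**Theorem 5.** *With $m=\lceil\sqrt{T/(\kappa SA)}\,\rceil$ copies, Greedy satisfies*
$$R_T\le C\log^{11}(4SAHT)\,H^2\sqrt{\kappa SAT}.$$
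*The same holds with $\kappa$ replaced by any upper bound on it. In particular, $m=\lceil H^{-1}\sqrt{T/(SA)}\,\rceil$ gives $R_T=\widetilde O(H^3\sqrt{SAT})$ in every MDP.*

*Proof.* If $T<\kappa SA$, use $R_T\le HT$. Otherwise $m\le2\sqrt{T/(\kappa SA)}$, and Theorem 2 applies with $\delta=0$. ∎

The dependence on $S$, $A$ and $T$ matches the minimax rate, with no lower-order term. The dependence on $H$ does not, and Greedy itself is responsible for at least part of the gap. The next result is proved in Appendix B.

**Theorem 6.** *Let $S,A,H\ge2$ and $1\le m\le T/(2SAH)$. There are an MDP with $\Gamma\le2$ and a sequence of initial states such that Greedy with $m$ copies, under any tie-breaking rule, satisfies*
$$R_T\ge2^{-12}H^2\Big(SAm+\frac T{m+H}\Big).$$
*If also $T\ge SAH^2$, then $R_T\ge2^{-13}H^2\sqrt{SAT}$.*

The condition on $m$ says that there are at most half as many arms as episodes. In this range, and for bounded $\Gamma$, Theorems 5 and 6 determine the worst-case regret of the best-tuned Greedy in all four parameters, up to logarithms.

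## 5 Continuous-action MDPs

Let the action set be $[0,1]$, and run Greedy on the grid $\{1/K,2/K,\dots,1\}$. No action is duplicated, since neighboring grid points play that role.

**Assumption 7.** There are $\alpha>0$ and $\lambda\ge1$ such that one of the following holds.

- **(a)** $\alpha\le1$, and at each $(h,s)$ the mean rewards of any two actions $x,x'$ differ by at most $\lambda|x-x'|^\alpha$. So do their transition laws, in total variation.
- **(b)** At each $(h,s)$ there is $x^\star\in[0,1]$ with $\Delta_{(h,s,x)}\le\lambda|x-x^\star|^\alpha$ for all $x$.

**Theorem 8.** *Let $e_K=\lambda^{1/(\alpha+1)}K^{-\alpha/(\alpha+1)}$. Greedy on the grid satisfies*
$$R_T\le CL^{11}H^2\big(H^2SK+Te_K\big)\ \text{ under (a)},\qquad R_T\le C^HL^{3H+5}\big(SK+Te_K\big)\ \text{ under (b)}.$$

The proof is in Appendix C. With $K=\lceil T^\beta\rceil$ and $\beta\in[1/2,1]$, the exponent of $T$ is
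$$\max\Big\{\beta,\ 1-\frac{\beta\alpha}{\alpha+1}\Big\},$$
simultaneously for all $\alpha$. These are exactly the Pareto-optimal exponents that Hadiji (2019) identified for bandits of unknown smoothness. If $\alpha$ is known, the choice $\beta=(\alpha+1)/(2\alpha+1)$ gives the minimax bandit exponent (Kleinberg, 2005).

## 6 Many-action MDPs

Now let the action set be arbitrary. At each $(h,s)$, draw $K$ actions independently from some distribution, and run Greedy on them.

**Theorem 9.** *Suppose that at each $(h,s)$ a drawn action is $\varepsilon$-optimal with probability at least $p$. Averaged over the draws, the regret satisfies*
$$R_T\le C^HL^{3H+5}\Big(SK+\frac T{pK}+T\varepsilon\Big).$$

The proof is in Appendix C. Fix $H$ and take $\varepsilon=0$. If $p$ is known, tuning $K$ gives $\widetilde O(\sqrt{ST/p})$. If $p=T^{-\gamma}$ is unknown, $K=\lceil T^\beta\rceil$ gives the exponent $\min\{1,\max\{\beta,1+\gamma-\beta\}\}$. This is the Pareto frontier found by Zhu and Nowak (2020) for bandits.

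## 7 Combinatorial semi-bandits

There are now $K$ arms and a family of feasible *actions*, each a set of at most $k$ arms. In each round a reward vector in $[0,1]^K$ is drawn from a fixed law with mean $\mu$, independently of the past. Its coordinates may be arbitrarily dependent. The agent chooses an action, observes the rewards of its arms and earns their sum. Regret is measured against the best action.

Greedy chooses an action that maximizes the sum of the empirical means, with untried arms valued at $1$. In this section $L=\log(4KT)$.

**Assumption 10.** The arms are partitioned into groups of size at least $m$, within which means differ by at most $\delta$. A feasible action contains at most one arm per group. It stays feasible when an arm is replaced by another arm of its group.

This describes items that come in several variants, such as parallel edges in a routing or matching problem.

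**Theorem 11.** *Under Assumption 10, Greedy satisfies*
$$R_T\le CL^4\Big(K+\frac{kT}m+kT\delta\Big).$$
*In particular, in any combinatorial semi-bandit with $d$ arms, Greedy with $\lceil\sqrt{kT/d}\,\rceil$ copies of each arm has regret $\widetilde O(\sqrt{kdT})$.*

The proof is in Appendix D. The rate matches the minimax lower bound $\Omega(\min\{\sqrt{kdT},kT\})$ of Kveton et al. (2015). Each round needs one call to the offline optimizer of the original problem, with each arm weighted by the largest average among its copies.

## 8 Conclusion

Free exploration extends from single choices to plans. With enough redundancy among the actions, planning in the empirical model learns every finite episodic MDP at the optimal rate in $S$, $A$ and $T$. The upward bias of a maximum of noisy estimates protects good actions from being abandoned, and Lemma 12 shows that this protection is cheap. These are worst-case results with large logarithmic factors, and we make no empirical claim.

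**Interesting directions.** Two gaps remain. For unbounded branching, we only place the exponent of $H$ between $2$ and $3$. We also do not know whether the exponential dependence on $H$ in (1) is necessary when suboptimal actions have no near-copies.

## Appendix A. Proofs of Section 3

### A.1 Overestimation is controlled by underestimation

Throughout, $\Lambda=1152L^3$.

**Lemma 12.** *Let $(\mathcal F_t)_{t=0}^T$ be a filtration and let $L\ge1+\log T$. Let $I_t\in\{0,1\}$ be $\mathcal F_{t-1}$-measurable. Let $\xi_t$ be $\mathcal F_t$-measurable, with $|\xi_t|\le I_t$ and $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$. Put*
$$n_t=\sum_{u\le t}I_u,\qquad Z_t=\sum_{u\le t}\xi_u,\qquad G_t=\frac{Z_{t-1}}{n_{t-1}}\quad(G_t=0\text{ if }n_{t-1}=0).$$

*(a) We have $\mathbb E\sum_tI_tG_t^2\le L$.*

*(b) If $\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]=\sigma^2I_t$ for a constant $\sigma\in[0,1]$, then*
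$$\mathbb E\sum_tI_t|G_t|\le17L+\Lambda\,\mathbb E\sum_tI_tG_t^-.$$

*Proof.* Let $\tau_n=\min\{t:n_t=n\}\wedge T$. For each $n\ge1$, at most one round has $I_t=1$ and $n_{t-1}=n$, and in that round $G_t=Z_{\tau_n}/n$. Since $\mathbb EZ_{\tau_n}^2\le n$ and $\sum_{n\le T}1/n\le L$, part (a) follows.

For (b), put $x=\mathbb E|Z_T|=2\,\mathbb EZ_T^-$ and $X=\mathbb E\sum_tI_tG_t^-$. As $|Z|$ is a submartingale,
$$\mathbb E\sum_tI_t|G_t|\le\sum_{n\le T}\frac{\mathbb E|Z_{\tau_n}|}n\le Lx.$$
It remains to show that $x\le17+1152L^2X$. We combine the classical weak-type argument for the square function with a smoothed Tanaka formula.

*The number of samples is controlled by $x$.* For $y\ge1$, let $\tau=\min\{t:|Z_t|\ge y\}\wedge T$. Then $|Z_\tau|\le2y$, so $\sigma^2\,\mathbb En_\tau=\mathbb EZ_\tau^2\le2yx$. Hence
$$\mathbb P(\sigma\sqrt{n_T}\ge y)\le\mathbb P(|Z_\tau|\ge y)+\mathbb P(\sigma^2n_\tau\ge y^2)\le\frac{3x}y.$$
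Integrating over $y\in[1,\sqrt T]$ gives
$$\mathbb E[\sigma\sqrt{n_T}]\le1+\tfrac32Lx.\tag{3}$$

*A potential for negative excursions.* For $b>0$, let $\psi_b(y)=(y-b)^2/y$ if $y\ge b$, and $\psi_b(y)=0$ otherwise. This function is nonincreasing in $b$ and satisfies $\psi_b(y)\ge y^+-2b$. Its derivative in $y$ is $(2/b)$-Lipschitz. Set
$$b_t=2+\frac{\sigma\sqrt{n_t}}{12L},\qquad\Psi_t=\psi_{b_t}(-Z_t).$$
Then $\Psi_0=0$ and $\Psi_t\le\psi_{b_{t-1}}(-Z_{t-1}-\xi_t)$.

If $Z_{t-1}^-\le b_{t-1}/2$, then $-Z_t\le b_{t-1}$ and $\Psi_t=0$. Otherwise $n_{t-1}\ge1$, and Taylor's inequality gives
$$\mathbb E[\Psi_t-\Psi_{t-1}\mid\mathcal F_{t-1}]\le\frac{\sigma^2I_t}{b_{t-1}}\le\frac{2\sigma^2I_tZ_{t-1}^-}{b_{t-1}^2}\le288L^2I_tG_t^-.$$
Therefore $\mathbb E\Psi_T\le288L^2X$. By (3),
$$\frac x2=\mathbb EZ_T^-\le2\,\mathbb Eb_T+288L^2X\le4+\frac16+\frac x4+288L^2X.$$
This yields $x\le17+1152L^2X$. ∎

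### A.2 The error of the empirical transitions

**Normalization.** For the rest of Appendix A we divide all rewards, values and gaps by $H$. True and estimated values at step $h$ then lie in $[0,(H-h+1)/H]$, and the regret becomes $R_T/H$.

**Stacks.** We realize the process by giving each arm $j$ its own independent stack of i.i.d. pairs $(X_{j,i},s'_{j,i})_{i\ge1}$. The $i$-th pull of $j$ returns the $i$-th pair as reward and next state.

For $N\in\{0,\dots,T\}^M$, let $\widehat V[N]$ be the value function that Greedy computes from the first $N_j$ pairs of each stack $j$. For a constant $\zeta\in[0,1]$, put
$$U[N]=\big(\widehat V[N]-V^\star+\zeta\big)^+\in[0,2],\qquad U_t=U[N(t)].$$
For an arm $j$ of step $h$, put
$$D_{j,n}(f)=\sum_{i\le n}\big(f(h+1,s'_{j,i})-P_jf\big).$$

**Lemma 13.** *Let $\eta\in(0,1]$. In each of the following cases there are random variables $F_j\ge0$ such that the first inequality holds for all arms $j$ and all $n,t\le T$.*

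*(a) $|D_{j,n}(U_t)|\le\eta n\,P_jU_t+F_j$, with $\mathbb E\sum_jF_j\le32MHL^4/\eta$.*

*(b) $|D_{j,n}(U_t)|\le\eta n\,\mathrm{Var}_j(U_t)+F_j$, with $\mathbb E\sum_jF_j\le6M\Gamma L/\eta$.*

*Proof of (a).* We approximate the counts at dyadic resolutions and take a union bound at each resolution.

*Stability.* Let $\mathrm{Har}(n)=\sum_{i=1}^n1/i$. Suppose $N'\le N$ and $\mathrm{Har}(N_j)-\mathrm{Har}(N'_j)\le\theta$ for all $j$. Then
$$\|U[N]-U[N']\|_\infty\le\|\widehat V[N]-\widehat V[N']\|_\infty\le H\theta.\tag{4}$$
To see this, hold the values at step $h+1$ fixed. The $n$-th sample of an arm of step $h$ changes its estimate by at most $1/n$, including when $n=1$. Averages and maxima are nonexpansive, so (4) follows by backward induction.

*Decomposition.* Let $J=\max\{1,\lceil\log_2T\rceil\}\le2L$. For $1\le\ell\le J$, partition $\{0,\dots,T\}$ into cells according to the value of $\lfloor2^\ell H\,\mathrm{Har}(n)\rfloor$. Let $\rho_\ell(n)$ be the smallest element of the cell of $n$, and apply $\rho_\ell$ to vectors coordinatewise. The partitions are nested, there are at most $1+2^\ell HL$ cells at level $\ell$, and $\rho_J$ is the identity. Define
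$$U^0=0,\qquad U^\ell[N]=\big(U[\rho_\ell N]-2^{-\ell}\big)^+\quad(1\le\ell<J),\qquad U^J=U.$$
By (4), $(U-2^{1-\ell})^+\le U^\ell\le U$ for all $\ell$. The increments $f^\ell=U^\ell-U^{\ell-1}$ therefore satisfy
$$U=\sum_{\ell=1}^Jf^\ell,\qquad|f^\ell|\le\min\{U,2^{2-\ell}\},\qquad f^\ell[N]=f^\ell[\rho_\ell N].\tag{5}$$

*Counting.* Fix $\ell$ and order the rounded count vectors coordinatewise. A maximal chain in this order raises one coordinate by one cell at a time. It is described by a word of fixed length at most $2^\ell MHL$ on $M$ letters, and it has at most $MT+1$ points.

A *configuration* consists of a maximal chain and, for each arm $j$, a point $N^j$ of that chain, an integer $n_j\in\{0,\dots,T\}$ and a sign $\epsilon_j$. The logarithm of the number of configurations is at most
$$2^\ell MHL\log M+M\log\big(2(T+1)(MT+1)\big)\le2^{\ell+1}MHL^2.$$

*Exponential moment.* Put $\eta'=\eta/J$ and $\nu=\eta'2^{\ell-2}$. For a fixed configuration, let
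$$\Xi=\sum_j\Big(\epsilon_jD_{j,n_j}\big(f^\ell[N^j]\big)-\eta'n_jP_j\big|f^\ell[N^j]\big|\Big).$$
Take a deterministic $f$ with $|f|\le2^{2-\ell}$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$P_je^{\pm\nu f}\le\exp\big(\pm\nu P_jf+\nu\eta'P_j|f|\big).$$
For fixed $N$, the function $f^\ell[N](h+1,\cdot)$ depends only on the stacks of steps after $h$. Integrate out the stacks of step $1$, then those of step $2$, and so on. This gives $\mathbb Ee^{\nu\Xi}\le1$. By Lemma 15, the maximum of $\Xi$ over configurations has expectation at most $8MHL^2/\eta'$.

*Conclusion.* Let
$$F_j^\ell=\max_{t\le T,\ 0\le n\le T}\Big(\big|D_{j,n}\big(f^\ell[N(t)]\big)\big|-\eta'nP_j\big|f^\ell[N(t)]\big|\Big)\ge0.$$
Counts never decrease, so all the vectors $\rho_\ell N(t)$ lie on one maximal chain. Hence $\sum_jF_j^\ell$ is the value of $\Xi$ at some configuration. Take $F_j=\sum_\ell F_j^\ell$. The first claimed inequality follows from (5), and $\mathbb E\sum_jF_j\le8MHL^2J^2/\eta\le32MHL^4/\eta$.

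*Proof of (b).* Fix $j$, and consider the functions $f$ from $\operatorname{supp}P_j$ to $\{0,1/T,\dots,2\}$. With $\nu=\eta/2$, the same elementary inequality gives
$$\mathbb E\exp\big(\nu\,[\pm D_{j,n}(f)-\eta n\mathrm{Var}_j(f)]\big)\le1.$$
There are at most $2(T+1)(2T+1)^\Gamma\le e^{2\Gamma L}$ choices of sign, $n$ and $f$. By Lemma 15, the maximum of the bracket has expectation at most $4\Gamma L/\eta$.

Rounding $U_t$ down to such an $f$ changes $D_{j,n}$ by at most $1$ and the variance by at most $1/T$. We take $F_j$ to be the maximum plus $2$. ∎

### A.3 Regret decomposition

In both theorems, each $(h,s)$ has at least $m$ arms whose normalized gap is at most some $\bar\varepsilon$. In Theorem 3, take $m=N_\varepsilon$ and $\bar\varepsilon=\varepsilon/H$. In Theorem 2, two arms $i,j$ of the same group satisfy
$$|r_i+P_iV-r_j-P_jV|\le\frac\delta H+\delta\,\frac{H-1}H=\delta\qquad\text{for }V=V^\star\text{ and }V=\widehat V_t.\tag{6}$$
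Applying this to the group of an optimal action shows that $\bar\varepsilon=\delta$ works.

Put $z=2L/m$ and $\zeta=H(\bar\varepsilon+z)$. If $\zeta>1$, both theorems follow from $R_T\le HT\le HT\zeta$. We therefore assume $\zeta\le1$.

**Good event.** For an arm $j$ of step $h$, the variables $Y_{j,i}=X_{j,i}+V^\star(h+1,s'_{j,i})$ are i.i.d. in $[0,1]$ with mean $Q^\star(j)$. Let $\overline Y_{j,n}$ be the mean of the first $n$ of them.

Let $\mathfrak E$ be the event that each $(h,s)$ has an arm $j$ with $\Delta_j\le\bar\varepsilon$ and $\inf_n\overline Y_{j,n}\ge Q^\star(j)-z$. By Lemma 14 and the independence of the stacks,
$$\mathbb P(\mathfrak E^c)\le SH(1-z)^m\le SHe^{-2L}\le\frac1{HT}.$$

An arm with $n\ge1$ pulls satisfies $\widehat Q_t(j)=\overline Y_{j,n}+\widehat P_j(\widehat V_t-V^\star)$, and an untried arm has the largest possible value. On $\mathfrak E$, backward induction thus gives
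$$\widehat V_t(h,\cdot)\ge V^\star(h,\cdot)-(H-h+1)(\bar\varepsilon+z).$$
In particular, $U_t=\widehat V_t-V^\star+\zeta$ on $\mathfrak E$.

**One step.** For $n=N_j(t)\ge1$, define
$$G_{t,j}=\overline Y_{j,n}-Q^\star(j),\qquad W_{t,j}=\frac{D_{j,n}(U_t)}n,$$
and set both to $0$ if $n=0$. On $\mathfrak E$, every tried arm satisfies
$$\widehat Q_t(j)=r_j+P_j\widehat V_t+G_{t,j}+W_{t,j}.\tag{7}$$
If this arm is the pulled arm $j=j_{t,h}$, then $\widehat V_t(h,s_{t,h})=\widehat Q_t(j)$, and (7) becomes
$$U_t(h,s_{t,h})+\Delta_j=P_jU_t+G_{t,j}+W_{t,j}.\tag{8}$$
For an untried pulled arm, the left side is at most $P_jU_t+1$ on $\mathfrak E$. It is at most $3$ in every case. Hence the pulled arm always satisfies
$$U_t(h,s_{t,h})+\Delta_j\le P_jU_t+b_{t,j},\tag{9}$$
where
$$b_{t,j}=|G_{t,j}|+|W_{t,j}|+\mathbf 1\{N_j(t)=0\}+3\cdot\mathbf 1_{\mathfrak E^c}.$$

**Summing over episodes.** For a quantity $x_{t,j}$, write
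$$\langle x\rangle_h=\mathbb E\sum_tx_{t,j_{t,h}},\qquad\langle x\rangle=\sum_h\langle x\rangle_h.$$
Let $u_h=\mathbb E\sum_tU_t(h,s_{t,h})\ge0$, so that $u_{H+1}=T\zeta$. Since $U_t$ is determined before episode $t$, we have $\langle P_jU_t\rangle_h=u_{h+1}$. By (9),
$$u_h+\langle\Delta\rangle_h\le u_{h+1}+\langle b\rangle_h.\tag{10}$$
Put $B=T\zeta+\langle b\rangle$, which is finite. Then
$$\frac{R_T}H\le B,\qquad\max_hu_h\le B,\qquad B\le T\zeta+M+3+\langle|G|\rangle+\langle|W|\rangle.\tag{11}$$

The variances are also controlled by $B$. With $j=j_{t,h}$, a shift of the index $h$ gives
$$\begin{aligned}\langle\mathrm{Var}_j(U_t)\rangle&=\mathbb E\sum_{t,h}\big[U_t(h+1,s_{t,h+1})^2-(P_jU_t)^2\big]\\&\le T\zeta^2+\mathbb E\sum_{t,h}\big[U_t(h,s_{t,h})^2-(P_jU_t)^2\big]\le4B.\end{aligned}\tag{12}$$
The last step uses (9) and $0\le U_t\le2$, which bound each bracket by $4b_{t,j}$.

**Applying Lemma 12.** Fix an arm $j$ of step $h$. Let $\mathcal F_{t-1}$ be the observed history up to and including the choice of $j_{t,h}$, and let $\mathcal F_T$ be the whole history. Take $I_t=\mathbf 1\{j_{t,h}=j\}$. When $I_t=1$, let $\xi_t$ be the new sample of $Y_j$ minus $Q^\star(j)$, and otherwise let $\xi_t=0$. Lemma 12(b) applies with $G_t=G_{t,j}$. Summing over the $SK$ arms of step $h$,
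$$\langle|G|\rangle_h\le17L\,SK+\Lambda\langle G^-\rangle_h.\tag{13}$$

### A.4 Proof of Theorem 2

**Transition errors.** Put $\Phi_{t,j}=P_jU_t/H$ if $H^2\le\Gamma$, and $\Phi_{t,j}=\mathrm{Var}_j(U_t)/4$ otherwise. By (11) and (12), $\langle\Phi\rangle\le B$.

Arms $i,j$ of the same group satisfy $\Phi_{t,i}\le\Phi_{t,j}+2\delta$. In the first case this holds because $0\le U_t\le2$. In the second, it follows from
$$\mathrm{Var}_i(U_t)\le P_i(U_t-P_jU_t)^2\le\mathrm{Var}_j(U_t)+4\delta.$$

Let $\eta=1/(6\Lambda)$. Apply Lemma 13(a) with parameter $\eta/H$ in the first case, and Lemma 13(b) with parameter $\eta/4$ in the second. For tried arms this gives
$$|W_{t,j}|\le\eta\Phi_{t,j}+\frac{F_j}{N_j(t)},\qquad\text{with}\quad F:=\mathbb E\sum_jF_j\le CL^7\kappa M.\tag{14}$$
Each value of $N_j(t)$ occurs at most once among the pulls of $j$. Therefore
$$\langle|W|\rangle\le\eta B+LF.\tag{15}$$

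**Bound on the underestimation.** Let $g$ be the group of the pulled arm $j$. Define
$$N_g(t)=\sum_{i\in g}N_i(t),\qquad F_g=\sum_{i\in g}F_i,\qquad\overline G_{t,j}=\sum_{i\in g}\frac{N_i(t)}{N_g(t)}G_{t,i},$$
with $\overline G_{t,j}=0$ if $N_g(t)=0$.

Suppose that $\mathfrak E$ holds and $N_j(t)\ge1$. Since Greedy chose $j$,
$$\widehat Q_t(j)\ge\sum_{i\in g}\frac{N_i(t)}{N_g(t)}\widehat Q_t(i).$$
Substitute (7) on both sides, then use (6) and (14). This gives
$$G_{t,j}^-\le|\overline G_{t,j}|+3\delta+2\eta\Phi_{t,j}+\frac{F_j}{N_j(t)}+\frac{F_g}{N_g(t)}.\tag{16}$$

The quantity $\overline G_{t,j}$ is the average of all centered samples collected from the group. Lemma 12(a) applies to it with $I_t=\mathbf 1\{j_{t,h}\in g\}$. There are at most $M/m$ groups, so the Cauchy–Schwarz inequality gives
$$\langle|\overline G|\rangle\le\sqrt{HT\cdot\frac{LM}m}\le\frac{HT}m+LM.$$
Now sum (16) over all pulls. Each value of $N_g(t)$ occurs at most once among the pulls of $g$, and $G^-\le1$ on $\mathfrak E^c$. We obtain
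$$\langle G^-\rangle\le\frac{HT}m+LM+3\delta HT+2\eta B+2LF+1.\tag{17}$$

**Putting things together.** Insert (13), (15) and (17) into the last inequality of (11). The coefficient of $B$ on the right is $\eta+2\Lambda\eta\le1/2$. Hence
$$B\le C\Big(L^3HT\Big(\delta+\frac1m\Big)+L^4M+L^4F\Big)\le CL^{11}\Big(HT\Big(\delta+\frac1m\Big)+\kappa M\Big).$$
The theorem follows from $R_T\le HB$ and $M=SKH$. ∎

### A.5 Proof of Theorem 3

**Bound (1).** Lemma 13(a) with $\eta=1$ gives
$$\langle|W|\rangle_h\le u_{h+1}+32L^5MH.$$
The left side of (8) is nonnegative. On $\mathfrak E$, the pulled arm therefore satisfies $G_{t,j}^-\le P_jU_t+|W_{t,j}|$, and so
$$\langle G^-\rangle_h\le2u_{h+1}+32L^5MH+1.$$
Put $a=2\Lambda+2$. By (10) and (13),
$$u_h+\langle\Delta\rangle_h\le a\big(u_{h+1}+CL^5MH\big).$$
Let $w_h=u_h+\sum_{h'\ge h}\langle\Delta\rangle_{h'}$. Then $w_h\le a(w_{h+1}+CL^5MH)$ and $w_{H+1}=T\zeta$. It follows that
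$$R_T\le Hw_1\le Ha^H\Big(T\varepsilon+\frac{2LHT}{N_\varepsilon}+CL^5H^2SK\Big).$$
Absorbing the powers of $H$ into $C^H$ gives (1).

**Bound (2).** Lemma 13(a) with $\eta=1/(2H)$, together with (11), gives $\langle|W|\rangle\le B/2+64L^5MH^2$. Lemma 12(a) for each arm and the Cauchy–Schwarz inequality give $\langle|G|\rangle\le\sqrt{HT\cdot LM}$. Insert both into (11) and use $R_T\le HB$. ∎

## Appendix B. Proof of Theorem 6

Rewards are no longer normalized. We use two instances.

**The cost of many copies.** State $0$ is absorbing and pays nothing. In every other state, action $1$ pays $1/2$ and stays in place, while the other actions pay $0$ and lead to state $0$. The initial states cycle through the $S-1$ nonzero states. With $K=mA$, each of them starts at least $2HK$ episodes.

Suppose an episode starts in $s$ while some arm $(h,s,a)$ is untried. Then $\widehat V_t(h,s)=H-h+1$. Following action $1$ backwards from step $h$ shows that $\widehat V_t(1,s)>H/2$. The MDP is deterministic, so if Greedy pulled only tried arms in this episode, its return would equal $\widehat V_t(1,s)$. No return exceeds $H/2$. Greedy must therefore pull a new arm in state $s$ or state $0$.

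These two states have $2HK$ arms in total, so every arm of state $s$ is pulled by the end. An arm of step $h$ that leads from $s$ to $0$ has gap $(H-h+1)/2$. Thus
$$R_T\ge(S-1)(A-1)m\,\frac{H(H+1)}4\ge\frac{H^2SAm}{16}.\tag{18}$$

**The cost of few copies.** Assume for now that $T\ge256(m+H)^2/H$. Put
$$\theta=\frac1{4H},\qquad\nu=\frac H{2(m+H)},\qquad\gamma=\frac{\nu\theta}8=\frac1{64(m+H)},\qquad q=\theta+\gamma\le\frac1{2H}.$$
Define $\omega_{H+1}=0$ and $\omega_h=1+(1-\theta)\omega_{h+1}$. Then $(H-h)/2\le\omega_{h+1}\le H-h$.

Only two states, $x$ and $y$, are reachable, and every episode starts in $x$. State $y$ is absorbing and pays $1$ per step. At step $h$ in state $x$ there are two kinds of action.

- One action is *risky*. It pays $0$, moves to $y$ with probability $q$, and otherwise stays in $x$.
- All other actions are *safe*. They pay $\theta\omega_{h+1}$ and stay in $x$.

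The always-safe policy has value $v_h=H-h+1-\omega_h$ at $(h,x)$. Every safe arm of step $h$ has estimate at least $\theta\omega_{h+1}+\widehat V_t(h+1,x)$. By induction, $\widehat V_t(h,x)\ge v_h$. Also, $\widehat V_t(h,y)=H-h+1$ at all times.

A risky arm whose observed frequency of moves to $y$ is $\widehat q$ thus has estimate at most $\widehat q\,\omega_{h+1}+\widehat V_t(h+1,x)$. If $h<H$, it is never pulled again once $\widehat q<\theta$.

Fix such an arm. Let $Z_n$ be the number of moves to $y$ among its first $n$ samples, minus $\theta n$. The arm is pulled at most $\tau=\min\{n:Z_n<0\}\wedge T$ times, and $Z_\tau\ge-\theta$. Using $e^{-u}\ge1-u+u^2/3$ for $u\le1$,
$$\varphi:=\mathbb Ee^{-\nu Z_1}\ge1-\nu\gamma+\frac{\nu^2}3\,\theta(1-\theta)^2\ge1+\frac{\nu^2\theta}{16}.$$
Our assumption on $T$ says exactly that $T\nu^2\theta/16\ge1$, so $\varphi^T\ge2$.

Optional stopping for the martingale $e^{-\nu Z_n}\varphi^{-n}$ gives $1\le e^{\nu\theta}\,\mathbb E\varphi^{-\tau}$. Hence $\mathbb E[1-\varphi^{-\tau}]\le\nu\theta$. By concavity, $1-\varphi^{-\tau}\ge\tau/(2T)$. Therefore $\mathbb E\tau\le2T\nu\theta\le T/(4m)$, and the $m$ risky arms of step $h$ are pulled at most $T/4$ times in expectation.

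Relative to the always-safe policy, the risky action at step $h$ has advantage
$$q(H-h)+(1-q)v_{h+1}-v_h=\gamma\omega_{h+1}.$$
By telescoping, the expected total reward of any strategy is
$$Tv_1+\sum_{h<H}\gamma\omega_{h+1}\,\mathbb E[\text{number of risky pulls at step }h].$$
The always-risky policy is still in $x$ at step $h$ with probability $(1-q)^{h-1}\ge1/2$. Comparing Greedy with it,
$$R_T\ge\sum_{h<H}\gamma\omega_{h+1}\Big(\frac T2-\frac T4\Big)\ge\frac{\gamma TH(H-1)}{16}\ge\frac{H^2T}{2048(m+H)}.\tag{19}$$

**Conclusion.** If $T<256(m+H)^2/H$, then $T/(m+H)\le512m$, and the right side of (18) is already at least that of (19). In all cases, one of the two instances has regret at least the larger of the two right sides. This proves the first claim.

Now let $T\ge SAH^2$. If $m\ge H$, then $SAm+T/(2m)\ge\sqrt{2SAT}$. If $m<H$, then $T/(m+H)\ge T/(2H)\ge\sqrt{SAT}/2$. The second claim follows. ∎

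## Appendix C. Proofs of Theorems 8 and 9

**Theorem 8.** If $e_K>1$, use $R_T\le HT$. Otherwise let $m=\lfloor1/e_K\rfloor$, which lies in $[1,K]$ because $\lambda\ge1$. Then
$$\frac1m\le2e_K\qquad\text{and}\qquad\lambda\Big(\frac mK\Big)^\alpha\le e_K.$$

Under (a), split the grid into runs of between $m$ and $2m-1$ consecutive points. The grid MDP is then $(m,2e_K)$-redundant. Each $(h,s)$ has a grid action with gap at most $H\lambda K^{-\alpha}\le He_K$, so restricting to the grid costs at most $H^2Te_K$. Apply Theorem 2 and add this cost.

Under (b), the $m$ grid points closest to $x^\star$ lie within distance $m/K$ of it, so they are $e_K$-optimal. Apply (1) and Remark 4. ∎

**Theorem 9.** If $pK<8L$, use $R_T\le HT$. Otherwise, the multiplicative Chernoff bound and a union bound show that every $(h,s)$ receives at least $pK/2$ actions that are $\varepsilon$-optimal, except with probability $SHe^{-pK/8}\le1/T$. The exceptional event contributes at most $H$ to the regret. On its complement, apply (1) and Remark 4 conditionally on the draws. ∎

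## Appendix D. Proof of Theorem 11

Let $A_t$ be the action of round $t$ and $\widehat\mu_i(t)$ the estimate of arm $i$ before that round. Put $G_{t,i}=\widehat\mu_i(t)-\mu_i$ for tried arms, and $G_{t,i}=0$ otherwise.

**Every group keeps a good estimate.** For a group $g$, let
$$Z_g=\min_{i\in g}\max_{t\le T}G_{t,i}^-.$$
Fix $z\in(0,1]$. Let $\pi_i(t)$ be the probability that the observations of arm $i$ before round $t$, continued by an infinite sequence of fresh independent samples, have some running mean below $\mu_i-z$.

Each $\pi_i$ is a martingale that moves only when $i$ is observed. At most one arm of $g$ is observed per round, so $\prod_{i\in g}\pi_i(t)$ is also a martingale. By Lemma 14, its initial value is at most $(1-z)^m$. Its value at time $T$ is $1$ on $\{Z_g>z\}$. Hence $\mathbb P(Z_g>z)\le(1-z)^m$, and $\mathbb EZ_g\le1/m$.

**Regret decomposition.** Fix an optimal action, and replace each of its arms by the arm of the same group that attains the minimum in $Z_g$. The resulting action is feasible. In every round, its estimated value is at least the optimal value minus $k\delta+\sum_gZ_g$, where the sum runs over its at most $k$ groups. The estimated value of $A_t$ is at least as large. Thus
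$$R_T\le kT\Big(\delta+\frac1m\Big)+K+\mathbb E\sum_t\sum_{i\in A_t}|G_{t,i}|,$$
where the term $K$ pays for first pulls.

**Putting things together.** Each arm $i\in A_t$ has the largest estimate in its group $g$, since otherwise a swap would increase the estimated value. Hence $G_{t,i}^-\le\delta+|\overline G_{t,g}|$, where $\overline G_{t,g}$ is the average of all centered rewards observed in $g$ before round $t$, or $0$ if there are none.

Lemma 12(a) for each group and the Cauchy–Schwarz inequality give
$$\mathbb E\sum_t\sum_{i\in A_t}G_{t,i}^-\le kT\delta+\sqrt{kT\cdot\frac{LK}m}\le kT\Big(\delta+\frac1m\Big)+LK.$$
Applying Lemma 12(b) to each arm now yields the first claim.

For the second, take $K=md$ and $\delta=0$ when $kT\ge d$, and use $R_T\le kT\le\sqrt{kdT}$ otherwise. ∎

## Appendix E. Useful results

Both facts below are classical. The first is a form of the ballot theorem.

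**Lemma 14.** *Let $Y_1,Y_2,\dots$ be i.i.d. in $[0,1]$ with mean $\mu$, and let $\overline Y_n$ be their running mean. For $z\in(0,1]$,*
$$\mathbb P\big(\overline Y_n\ge\mu-z\text{ for all }n\ge1\big)\ge z.$$

*Proof.* The case $z\ge\mu$ is trivial. Otherwise, $1-\overline Y_n$ is a nonnegative reverse martingale with mean $1-\mu$. By Doob's inequality,
$$\mathbb P\Big(\sup_n(1-\overline Y_n)>1-\mu+z\Big)\le\frac{1-\mu}{1-\mu+z}\le1-z.\qquad∎$$

**Lemma 15.** *If $\nu>0$ and $\mathbb Ee^{\nu X_i}\le1$ for $i=1,\dots,n$, then $\mathbb E\max_iX_i\le(\log n)/\nu$.*

*Proof.* By Jensen's inequality, $\exp(\nu\,\mathbb E\max_iX_i)\le\sum_i\mathbb Ee^{\nu X_i}\le n$. ∎
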